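# Resource pooling games with heterogeneous skill-based servers under longest-idle routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider service providers who share a loss system and choose its servers from a catalogue of types that differ in speed, skills and price. Arrivals are Poisson, service times depend on the server only, and marginal resource costs are non-increasing. The providers differ in traffic volume but have the same mix of customer classes. We prove that if each customer is sent to the longest idle compatible server, then sharing costs in proportion to volume is stable and extends to a population monotonic allocation scheme. The proof rests on an inequality that holds for every class and every server: a copy of the server reduces blocking by at least the first-order effect of doubling its speed. It follows that the multilinear interpolation of every blocking probability is upward scalable. The same conclusions hold for a product-form model of one-way vehicle rental. The routing rule matters: if customers are sent to the fastest idle server, the core can be empty with one class and two server types.

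**Keywords:** Games/group decisions: cooperative; queues: loss systems, skill-based routing; probability: correlation inequalities.

## 1 Introduction

A shared pool of resources seldom consists of identical units. A joint call center employs agents who speak different languages and work at different speeds. A regional emergency service has basic and advanced ambulances. Organizations that set up such a pool must decide how many units of each kind to acquire. They must also divide the bill so that no group of them prefers to run a pool of its own.

For identical servers, Karsten, Slikker and van Houtum (2011) showed that the bill can be divided in proportion to arrival rates. The difficulty is integrality. A coalition with 10% more traffic would like 10% more servers, and these may not exist. Their proof compares two substitutes for a fractional server. Their extension $X$ of the Erlang loss function in effect makes the existing servers slightly faster, whereas the linear interpolation $L$ adds a whole server with a small probability. Their key lemma, $L\le X$, says that the second substitute is the better one.

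In that paper, speed is only a device in the proof. We ask what happens when it is a real attribute. If servers differ in speed and skills, is a chance of cloning a server still better than speeding it up? And is the proportional rule still stable when every coalition chooses its own combination of servers? Both effects now travel through the system, since a server also influences classes that it cannot serve.

Two lines of research are related. The first concerns cooperative games in service systems. Özen et al. (2011) also established stability for Erlang loss systems with optimized capacity. They showed that non-increasing cost per unit of demand is the decisive property, a theme developed by Karsten et al. (2017). Karsten et al. (2014) proved scalability for several extensions of the Erlang loss function, including $L$. Karsten et al. (2015) treated delay systems. The multi-server results in these papers concern identical servers. Anily and Haviv (2010) allow players with different service capacities, but merge these into a single server.

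The second line concerns the loss systems themselves. Smith and Whitt (1981) proved that Erlang's blocking probability falls when load and servers are scaled up together. Adan and Weiss (2012) found the stationary distribution of the skill-based loss system under longest-idle routing; see also Haji (2015) and the survey by Gardner and Righter (2020). Their formula is our starting point. We are not aware of earlier scalability or stability results for that system.

We make three contributions.

1. Under longest-idle routing, with Poisson arrivals and server-dependent service times, cloning beats speeding up for every class and every compatibility graph (Theorem 4.4). This extends the inequality $L\le X$, the scalability of $L$, and the scaling result of Smith and Whitt to such systems, class by class (Theorem 4.5).
2. If, in addition, the players have a common class mix and marginal resource costs are non-increasing, then the proportional scheme is population monotonic (Theorem 5.2). The argument carries over to one-way vehicle rental (Theorem 6.3).
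3. Neither the routing assumption nor the common mix can simply be dropped. In particular, fastest-first routing can empty the core of a game that is stable under longest-idle routing (Theorem 6.1).

Section 2 collects known results and Section 3 defines the games. Section 4 analyzes the blocking probabilities, and Section 5 derives population monotonicity. Section 6 varies the model, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Preliminaries on cooperative games

A *game* $(N,c)$ has a finite player set $N$ and a cost $c(M)$ for each coalition $M\subseteq N$, with $c(\emptyset)=0$. Its *core* consists of the vectors $x\in\mathbb R^N$ such that $\sum_{i\in N}x_i=c(N)$ and $\sum_{i\in M}x_i\le c(M)$ for all $M$. Such vectors are called *stable*.

A *population monotonic allocation scheme* (PMAS) divides each $c(M)$ into shares $y_{i,M}$, $i\in M$, such that $y_{i,R}\le y_{i,M}$ whenever $i\in M\subseteq R$. Summing these inequalities over $i\in M$ shows that $(y_{i,R})_{i\in R}$ is stable in the game restricted to $R$ (Sprumont, 1990).

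### 2.2 Preliminaries on skill-based loss systems

Let $C$ be a finite set of customer classes and $J$ a finite set of server types. Class $k$ arrives according to a Poisson process with rate $\alpha_k>0$, independently of the other classes. We write $\alpha(A)=\sum_{k\in A}\alpha_k$.

A server of type $j$ can serve the classes in a nonempty set $C_j\subseteq C$. Service times are independent. Their distribution is arbitrary, depends only on the type of the server, and has mean $1/\mu_j\in(0,\infty)$. For an individual server $v$, the symbols $C_v$ and $\mu_v$ refer to its type.

A *portfolio* $s\in\mathbb N_0^J$ lists the number of servers of each type, and $e_j$ denotes the $j$th unit vector. Under *longest-idle routing*, an arriving customer takes the compatible idle server that has been idle longest. If there is none, the customer is lost. Let $B_k(s,\alpha,\mu)$ be the steady-state probability that a class $k$ customer is lost. We omit $\alpha$ and $\mu$ when they are fixed. With one class and one type, this is the Erlang loss function.

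We will use three published results. Below, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Theorem 2.1.**

*(i) Under longest-idle routing, the stationary probability that the idle servers are $v_1,\dots,v_m$, listed from longest to shortest idle, is proportional to*
$$\prod_{r=1}^m\frac{\mu_{v_r}}{\alpha(C_{v_1}\cup\dots\cup C_{v_r})}.$$

*(ii) If nonnegative measurable functions on $\mathbb R_+^n$ satisfy $f_1(y)f_2(y')\le f_3(y\vee y')f_4(y\wedge y')$ for all $y,y'$, then $\int f_1\int f_2\le\int f_3\int f_4$.*

*(iii) Consider a loss system with $m$ exponential servers of rate 1 and renewal arrivals whose interarrival time has Laplace transform $f$. The fraction of customers lost is the reciprocal of*
$$\sum_{n=0}^m\binom mn\prod_{l=1}^n\frac{1-f(l)}{f(l)}.$$

Part (i) is due to Adan and Weiss (2012). Part (ii) is the four functions theorem of Ahlswede and Daykin (1978), in the form of Theorem 2.1 of Karlin and Rinott (1980). Part (iii) is Palm's formula (see Takács, 1962).

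## 3 Model

### 3.1 Heterogeneous pooling situations

A *heterogeneous pooling situation* consists of classes and server types as in Section 2.2, together with the following data.

- Each player $i\in N$ has a traffic volume $\lambda_i>0$.
- The class mix $q\in(0,\infty)^C$ is common to all players, so player $i$ generates class $k$ customers at rate $\lambda_iq_k$.
- Each lost class $k$ customer causes a penalty $p_k\ge0$.
- Portfolio $s$ costs $H(s)\ge0$ per unit time, and $H(s)\to\infty$ as $\sum_js_j\to\infty$. For every $j$, the marginal cost $H(s+e_j)-H(s)$ is non-increasing in every coordinate of $s$.

The assumption on $H$ allows linear prices, a fixed charge for each type in use, and concave discounts per type or on total spending. With one class and one type, the model covers that of Karsten et al. (2011).

### 3.2 Heterogeneous pooling games

A nonempty coalition $M$ merges its independent arrival streams, which have total volume $\lambda_M=\sum_{i\in M}\lambda_i$, and uses longest-idle routing. With portfolio $s$, its cost per unit time is
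$$K_M(s)=H(s)+\lambda_M\sum_{k\in C}p_kq_kB_k(s,\lambda_Mq,\mu).\tag{1}$$
The associated game is given by $c(M)=\min_sK_M(s)$. The minimum exists because $H$ tends to infinity. The *proportional scheme* charges player $i\in M$ the amount
$$y_{i,M}=c(M)\,\lambda_i/\lambda_M.\tag{2}$$

**Example 3.1.** There are 20 players, each with $\lambda_i=1$, and a single class with $q=1$ and penalty $28{,}500$. Fast servers have rate $10^4$ and price 2. Slow servers have rate 1 and price 1. Service times are exponential and $H(s)=2s_1+s_2$. These extreme values are chosen with Section 6.1 in mind.

Enumerating the portfolios with $H(s)\le5$ shows that coalitions of 19 and 20 players both choose $s=(2,0)$. Their costs are approximately $4.976$ and $5.138$. So when the last player joins, the charge per player falls from about $0.262$ to $0.257$. ♦

## 4 Analysis of cloning and scalability

### 4.1 Proof approach

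Suppose that one coalition has $t\ge1$ times the volume of another, whose optimal portfolio is $s$. We let the larger coalition round $ts$ at random, and show that its expected cost is at most $t$ times that of the smaller one.

For $s\in\mathbb R_+^J$, define the random portfolio $\langle s\rangle$ by $\langle s\rangle_j=\lfloor s_j+U_j\rfloor$, where the $U_j$ are independent and uniform on $[0,1)$. The *multilinear interpolation* of $B_k$ is
$$L_k(s,\alpha,\mu)=\mathbb E\,B_k(\langle s\rangle,\alpha,\mu).\tag{3}$$
We need $L_k$ to be *upward scalable*, meaning that $L_k(ts,t\alpha,\mu)$ is non-increasing in $t>0$.

Scaling up all arrival rates is equivalent to slowing down all servers. We must therefore show that the additional servers make up for the loss of speed. To this end, we express both effects through one random variable per server type, and compare two distributions of that variable.

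### 4.2 Cloning versus speeding up

Let $\xi_k$, $k\in C$, be independent exponential variables with rates $\alpha_k$. Put
$$T_j=\min_{k\in C_j}\xi_k,\qquad Y_j=1+\mu_jT_j,\qquad Z(s)=\mathbb E\prod_{j\in J}Y_j^{s_j}.$$
The vector $(T_j)$ has the multivariate exponential distribution of Marshall and Olkin (1967). Let $Z_k(s)$ be defined like $Z(s)$, with $\xi_k$ replaced by $0$. The following lemma generalizes the classic integral representation of the Erlang loss function (see Jagerman, 1974).

**Lemma 4.1.** *For every portfolio $s$ and class $k$, we have $B_k(s)=Z_k(s)/Z(s)$.*

*Proof.* Let $I$ be a set of $m$ individual servers. Then
$$\mathbb E\prod_{v\in I}T_v=\int_{\mathbb R_+^I}\Pr(T_v>u_v\text{ for all }v\in I)\,du.$$
On the region $u_{v_1}>\dots>u_{v_m}$, with $u_{v_{m+1}}:=0$, the integrand equals
$$\exp\Big(-\sum_{r=1}^m\alpha(C_{v_1}\cup\dots\cup C_{v_r})\,(u_{v_r}-u_{v_{r+1}})\Big).$$
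Its integral over that region is $\prod_r1/\alpha(C_{v_1}\cup\dots\cup C_{v_r})$. Summing over the orderings of $I$ and using Theorem 2.1(i), we see that the probability that $I$ is the set of idle servers is proportional to $\mathbb E\prod_{v\in I}\mu_vT_v$.

The sum of these weights over all $I$ is $Z(s)$. Their sum over the sets $I$ without a server for class $k$ is $\mathbb E\prod_{j:\,k\notin C_j}Y_j^{s_j}$, which equals $Z_k(s)$. Since Poisson arrivals see time averages, the lemma follows. ∎

For a fixed portfolio $s$, define on $\mathbb R_+^C$ the function
$$w(x)=e^{-\alpha\cdot x}\prod_{j\in J}\Big(1+\mu_j\min_{l\in C_j}x_l\Big)^{s_j}.$$
Let $\mathsf P$ be the probability measure on $\mathbb R_+^C$ with density proportional to $w$. Let $\mathsf P_k$ be the probability measure on the face $\{x_k=0\}$ with density proportional to $w$; it is a point mass if $|C|=1$. We denote the corresponding expectations by $\mathsf E$ and $\mathsf E_k$, and regard $T_j$ and $Y_j$ as functions of $x$.

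The definitions give
$$\frac{Z(s\pm e_j)}{Z(s)}=\mathsf E[Y_j^{\pm1}],\qquad \mu_j\frac{\partial\log Z(s)}{\partial\mu_j}=s_j\big(1-\mathsf E[Y_j^{-1}]\big),\tag{4}$$
where the minus sign requires $s_j\ge1$. The same identities hold for $Z_k$ with $\mathsf E_k$.

The next lemma compares $\mathsf P_k$ with $\mathsf P$ in the hazard rate order. It is the only step that uses the structure of the skill sets.

**Lemma 4.2.** *Let $A\subseteq C$ be nonempty and put $T_A(x)=\min_{l\in A}x_l$. Then $\mathsf P_k(T_A>u)/\mathsf P(T_A>u)$ is non-increasing in $u\ge0$ and at most 1.*

*Proof.* If $k\in A$, the ratio is zero. Assume that $k\notin A$.

For every nonempty $A'\subseteq C$,
$$T_{A'}(x\wedge x')=\min\{T_{A'}(x),T_{A'}(x')\},\qquad T_{A'}(x\vee x')\ge\max\{T_{A'}(x),T_{A'}(x')\}.\tag{5}$$
Applying (5) to each $C_j$, and noting that $\alpha\cdot x$ is additive over the coordinates, we obtain
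$$w(x)w(x')\le w(x\vee x')w(x\wedge x').\tag{6}$$

Write $x=(z,y)$ with $z=x_k$, so that $T_A$ depends on $y$ only. Fix $z\ge0$ and $0\le u<u'$, and let
$$\begin{aligned}
f_1(y)&=w(0,y)\mathbf 1\{T_A(y)>u'\},& f_2(y)&=w(z,y)\mathbf 1\{T_A(y)>u\},\\
f_3(y)&=w(z,y)\mathbf 1\{T_A(y)>u'\},& f_4(y)&=w(0,y)\mathbf 1\{T_A(y)>u\}.
\end{aligned}$$
By (5) and (6), these functions satisfy the hypothesis of Theorem 2.1(ii). Integrating its conclusion over $z$ and normalizing gives
$$\mathsf P_k(T_A>u')\,\mathsf P(T_A>u)\le\mathsf P(T_A>u')\,\mathsf P_k(T_A>u).$$
So the ratio is non-increasing. It is at most 1 at $u=0$, because $\mathsf P(T_A>0)=1$. ∎

We will have to compare expectations of $Y/\mathsf EY+1/Y$. This is not a monotone function of $Y$, so the usual stochastic order would not suffice. The hazard rate order does.

**Lemma 4.3.** *Let $Y,Y'\ge1$ be random variables with $m=\mathbb EY<\infty$. Suppose that $\Pr(Y'>y)=r(y)\Pr(Y>y)$ for a non-increasing function $r:[1,\infty)\to[0,1]$. Then*
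$$0\le\mathbb E\frac1{Y'}-\mathbb E\frac1Y\le1-\frac{\mathbb EY'}{\mathbb EY}.$$

*Proof.* Write $G(y)=\Pr(Y>y)$. The middle expression equals $\int_1^\infty y^{-2}(1-r)G\,dy$, which is nonnegative. The right-hand expression equals $\int_1^\infty m^{-1}(1-r)G\,dy$. Their difference satisfies
$$\begin{aligned}
\int_1^\infty\Big(\frac1m-\frac1{y^2}\Big)(1-r(y))\,G(y)\,dy
&\ge\big(1-r(\sqrt m)\big)\int_1^\infty\Big(\frac1m-\frac1{y^2}\Big)G(y)\,dy\\
&=\big(1-r(\sqrt m)\big)\Big(\mathbb E\frac1Y-\frac1m\Big)\ \ge\ 0.
\end{aligned}$$
The first inequality holds because $1/m-1/y^2$ is negative below $\sqrt m$ and positive above it, while $1-r$ is non-decreasing. The second is Jensen's inequality. ∎

We measure the effect of speeding up type $j$ on class $k$ by
$$D_{jk}(s)=-\mu_j\,\frac{\partial B_k(s,\alpha,\mu)}{\partial\mu_j}.$$
For $s_j\ge1$, symmetry shows that $D_{jk}(s)/s_j$ is the first-order gain from doubling the speed of one type $j$ server.

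**Theorem 4.4.** *Under longest-idle routing, for every portfolio $s$, type $j$ and class $k$,*
$$0\le D_{jk}(s)\le s_j\big[B_k(s)-B_k(s+e_j)\big].\tag{7}$$
*If $s_j\ge1$, then also*
$$D_{jk}(s)\le s_j\big[B_k(s-e_j)-B_k(s)\big].\tag{8}$$

*Proof.* Put $\delta=\mathsf E_k[Y_j^{-1}]-\mathsf E[Y_j^{-1}]$. Lemma 4.1 and (4) give
$$D_{jk}(s)=s_jB_k(s)\,\delta,\qquad B_k(s)-B_k(s+e_j)=B_k(s)\Big(1-\frac{\mathsf E_kY_j}{\mathsf EY_j}\Big).$$
By Lemma 4.2 with $A=C_j$, we may apply Lemma 4.3 to the distributions of $Y_j$ under $\mathsf P$ and $\mathsf P_k$. This proves (7) and $\delta\ge0$.

If $s_j\ge1$, then (4) also gives
$$B_k(s-e_j)-B_k(s)=\frac{B_k(s)\,\delta}{\mathsf E[Y_j^{-1}]}\ge B_k(s)\,\delta,$$
since $Y_j\ge1$. This proves (8). ∎

For one class and one type, (7) is Lemma 4.5 of Karsten et al. (2011). In that case the ratio of the two sides of the upper bound tends to 1 in light traffic, so the factor $s_j$ cannot be improved. The next example concerns a server and a class that are incompatible.

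**Example 4.1.** Let $C=\{1,2\}$ and $\alpha=(1,1)$. Type 1 serves only class 1, type 2 serves both classes, and $\mu=(2,2)$. By Lemma 4.1,
$$B_2(1,1)=\tfrac37,\qquad B_2(2,1)=\tfrac{13}{34},\qquad D_{12}(1,1)=\tfrac1{49}.$$
A faster type 1 server relieves the flexible server and thereby helps class 2. A copy of it reduces the blocking of class 2 by $\frac{11}{238}$, which exceeds $\frac1{49}$. ♦

### 4.3 Scalability of the multilinear interpolation

We now integrate Theorem 4.4. Part (i) below says that spreading the capacity of any one type over more and slower servers harms no class.

**Theorem 4.5.** *Under longest-idle routing, the following hold for every class $k$ and all $s\in\mathbb R_+^J$.*

*(i) Fix a type $j$, and replace $s_j$ by $ts_j$ and $\mu_j$ by $\mu_j/t$. The resulting value of $L_k$ is non-increasing in $t>0$.*

*(ii) $L_k$ is upward scalable. In particular, $B_k(ts,t\alpha,\mu)\le B_k(s,\alpha,\mu)$ whenever $t\ge1$ and both $s$ and $ts$ are integral.*

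*(iii) If all $s_j\ge1$, then $L_k(s,\alpha,\mu)\le B_k(\lfloor s\rfloor,\alpha,\mu')$, where $\mu'_j=\mu_js_j/\lfloor s_j\rfloor$.*

*Proof.* (i) The case $s_j=0$ is trivial, so let $s_j>0$. Condition on the rounded numbers of the other types, which do not depend on $t$. Let $b(n,\nu)$ be the blocking probability of class $k$ with $n$ type $j$ servers of rate $\nu$.

Put $\sigma=ts_j$ and $\nu=s_j\mu_j/\sigma$. For $S\in\mathbb N_0$ and positive $\sigma\in[S,S+1]$, the conditional value of $L_k$ is
$$\phi(\sigma)=(S+1-\sigma)\,b(S,\nu)+(\sigma-S)\,b(S+1,\nu).$$
This function is continuous on $(0,\infty)$. Write $g=b(S,\nu)-b(S+1,\nu)$ and $d(n)=-\nu\,\partial b(n,\nu)/\partial\nu$. For $S<\sigma<S+1$,
$$\begin{aligned}
\sigma\phi'(\sigma)&=-\sigma g+(S+1-\sigma)\,d(S)+(\sigma-S)\,d(S+1)\\
&\le g\,\big[-\sigma+(S+1-\sigma)S+(\sigma-S)(S+1)\big]=0.
\end{aligned}$$
The inequality uses (7) for $d(S)$ and (8) for $d(S+1)$. Hence $\phi$ is non-increasing, and averaging over the other types proves (i).

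(ii) By Lemma 4.1, $L_k(ts,t\alpha,\mu)=L_k(ts,\alpha,\mu/t)$. Apply (i) to each type in turn.

(iii) Apply (i) to each type in turn, with $t=\lfloor s_j\rfloor/s_j\le1$. ∎

With one class and one type, the right-hand side in (iii) is the extension $X$ of Karsten et al. (2011), and (iii) is their inequality $L\le X$.

## 5 Population monotonicity

It remains to control the resource cost of the rounded portfolio. We use the standard argument that multilinear extensions of submodular functions are concave in nonnegative directions (see Calinescu et al., 2011).

**Lemma 5.1.** *For every portfolio $s$ and every $t\ge1$, we have $\mathbb EH(\langle ts\rangle)\le tH(s)$.*

*Proof.* The function $\psi(t)=\mathbb EH(\langle ts\rangle)$ is continuous and piecewise polynomial on $[0,\infty)$. Its right derivative is
$$\sum_{j\in J}s_j\,\mathbb E\big[H(V^j+e_j)-H(V^j)\big],$$
where $V^j$ is $\langle ts\rangle$ with its $j$th coordinate replaced by $\lfloor ts_j\rfloor$. For fixed $U$, each $V^j$ is non-decreasing in $t$. Since marginal costs are non-increasing, $\psi$ is concave. As $\psi(0)=H(0)\ge0$, it follows that $\psi(t)\le t\psi(1)=tH(s)$. ∎

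We can now prove our main result on the games.

**Theorem 5.2.** *In every heterogeneous pooling situation as defined in Section 3, so with longest-idle routing, a common class mix and non-increasing marginal resource costs, the proportional scheme (2) is a PMAS. In particular, the proportional allocation is stable in the game and in all its subgames.*

*Proof.* Let $\emptyset\ne M\subseteq R$, put $t=\lambda_R/\lambda_M\ge1$, and let $s$ be optimal for $M$. Then
$$\begin{aligned}
c(R)&\le\mathbb EK_R(\langle ts\rangle)\\
&=\mathbb EH(\langle ts\rangle)+t\lambda_M\sum_kp_kq_kL_k(ts,t\lambda_Mq,\mu)\\
&\le tH(s)+t\lambda_M\sum_kp_kq_kB_k(s,\lambda_Mq,\mu)\\
&=t\,c(M).
\end{aligned}$$
The first inequality holds because every realization of $\langle ts\rangle$ is a portfolio available to $R$. The second follows from Lemma 5.1 and Theorem 4.5(ii). Thus $c(R)/\lambda_R\le c(M)/\lambda_M$, which gives $y_{i,R}\le y_{i,M}$ for all $i\in M$. ∎

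Randomization occurs only in the proof. Every coalition operates a fixed integral portfolio.

## 6 Variations of the model

### 6.1 Fastest-first routing

With a single class and exponential service times, sending each customer to the fastest idle server minimizes the loss probability among the assignment rules (Derman et al., 1980). A coalition would therefore be tempted to use this rule. Doing so can leave no stable allocation at all.

**Theorem 6.1.** *If all coalitions use fastest-first routing, then the core can be empty. This occurs with identical players, one class, two types of exponential servers and linear resource costs.*

*Proof.* Take the situation of Example 3.1. Let $\nu=10^4$ be the rate of a fast server, and let $\ell_m(\lambda)$ be the loss rate with arrival rate $\lambda$, one fast server and $m$ slow servers.

The customers who find the fast server busy form a renewal process with rate $\lambda^2/(\lambda+\nu)$. Conditioning on the first event at the fast server after an overflow shows that the interarrival transform satisfies
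$$f(u)=\frac{\lambda}{\lambda+\nu+u}+\frac{\nu}{\lambda+\nu+u}\cdot\frac{\lambda}{\lambda+u}\,f(u).$$
Hence
$$\gamma(u):=\frac{1-f(u)}{f(u)}=\frac{u(\lambda+\nu+u)}{\lambda(\lambda+u)}.$$
By Theorem 2.1(iii),
$$\ell_0=\frac{\lambda^2}{\lambda+\nu},\qquad\ell_1=\frac{\ell_0}{1+\gamma(1)},\qquad\ell_2=\frac{\ell_0}{1+2\gamma(1)+\gamma(1)\gamma(2)}.\tag{9}$$

Table 1 covers all portfolios with $H(s)\le4$ for the grand coalition. The first three rows follow from (9), and the fourth from the Erlang loss formula. The last row holds because at most four slow servers complete at most four services per unit time.

| Portfolio | Resource cost | Penalty cost at $\lambda=20$ |
|---|---|---|
| $(1,0)$ | 2 | more than $1137$ |
| $(1,1)$ | 3 | more than $45$ |
| $(1,2)$ | 4 | more than $1.001$ |
| $(2,0)$ | 4 | more than $1.137$ |
| $(0,m)$, $m\le4$ | $m$ | at least $16\cdot28{,}500$ |

*Table 1: Costs of the grand coalition under fastest-first routing.*

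Every other portfolio has a resource cost of at least 5. Therefore $c(N)\ge5$.

For $\lambda=19$ we have $\gamma(1)=10020/380$ and $\gamma(2)=20042/399$, so that
$$28{,}500\,\ell_2(19)<\frac{1027}{1378}<0.746.$$
Using portfolio $(1,2)$, every coalition of 19 players thus has cost below $4.746$. Adding the core constraints of the 20 such coalitions would give
$$95\le19\,c(N)<20\cdot4.746=94.92,$$
a contradiction. ∎

The mechanism is visible in (9). For large $\nu$, the loss rate $\ell_2$ is approximately $\lambda^4(\lambda+1)(\lambda+2)/(2\nu^3)$. Near $\lambda=20$ this grows almost like $\lambda^6$, because the slow servers receive a stream that is itself quadratic in $\lambda$. Under longest-idle routing, summing (7) over the types shows that the loss rate of three servers grows at most like $\lambda^4$.

### 6.2 Different class mixes

We return to longest-idle routing, but give each player $i$ an own vector $\alpha^i$ of class arrival rates. Coalition $M$ faces $\alpha^M=\sum_{i\in M}\alpha^i$. The model now contains set covering problems, whose cores can be empty.

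**Example 6.1.** There are three players, and player $i$ generates only class $i$, at rate 1. For each pair of classes there is a server type that serves exactly that pair, with rate 100 and price 1. All penalties equal 2.

A pair of players can use one server at total cost $1+\frac4{51}<\frac43$. The grand coalition must either buy at least two servers or lose an entire class, so $c(N)\ge2$. The three core constraints for the pairs would imply $2c(N)<4$, so the core is empty. ♦

When the mixes are close, most of the cost can still be recovered.

**Theorem 6.2.** *Keep all assumptions of Theorem 5.2 except the common mix. Let each $\alpha^i$ be strictly positive and put $\theta_i=\min_k\alpha^i_k/\alpha^N_k$. Then the charges $x_i=\theta_i\,c(N)$ satisfy $\sum_{i\in M}x_i\le c(M)$ for every coalition $M$. They recover the fraction $\sum_i\theta_i$ of $c(N)$.*

*Proof.* We first show that $B_k$ is non-decreasing in every $\alpha_l$. For $l=k$, this holds because $Z_k$ does not depend on $\alpha_k$, while $Z$ is non-increasing in it. For $l\ne k$, differentiation gives
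$$\frac{\partial\log B_k}{\partial\alpha_l}=\mathsf E[x_l]-\mathsf E_k[x_l],$$
which is nonnegative by Lemma 4.2 with $A=\{l\}$.

Hence the optimal cost $\Gamma(\alpha)$ of serving the rates $\alpha$ is non-decreasing in $\alpha$. For nonempty $M$, put $\theta_M=\sum_{i\in M}\theta_i\in(0,1]$. Then $\alpha^M\ge\theta_M\alpha^N$, and so
$$c(M)\ge\Gamma(\theta_M\alpha^N)\ge\theta_M\Gamma(\alpha^N)=\theta_M\,c(N).$$
The second inequality is the computation in the proof of Theorem 5.2, with $t=1/\theta_M$. ∎

### 6.3 One-way rentals

Our method also applies when the servers move. Let $C$ be a set of at least two stations and $J$ a set of vehicle types. Customers arrive at station $k$ according to a Poisson process with rate $\alpha_k$. They take the vehicle that has been parked there longest, and are lost if there is none.

Destinations follow a fixed irreducible stochastic matrix with stationary vector $\pi$. Let $1/\mu_j$ be the mean trip duration of a type $j$ vehicle whose origin is drawn from $\pi$.

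This closed network has a product-form stationary distribution (Baskett et al., 1975; see George and Xia, 2011, for fleets of one type). Suppose that $n_{j0}$ type $j$ vehicles are travelling and $n_{jk}$ are parked at station $k$, and put $n_k=\sum_jn_{jk}$. The probability of this configuration is proportional to
$$\prod_j\frac{\mu_j^{-n_{j0}}}{n_{j0}!}\ \prod_k\Big(n_k!\prod_j\frac{(\pi_k/\alpha_k)^{n_{jk}}}{n_{jk}!}\Big).\tag{10}$$
Let $B_k$ now denote the probability under (10) that station $k$ is empty. We define the game by (1) as before, with $q$ describing a common geographical pattern of demand.

**Theorem 6.3.** *Theorems 4.4, 4.5 and 5.2 hold for the one-way rental model (10), provided that the players share the destination matrix and the pattern $q$, and that $H$ is as in Section 3.1.*

*Proof.* Put $T=\sum_l\pi_l\xi_l$ and $Y_j=1+\mu_jT$, and define $Z$ and $Z_k$ from these variables as in Section 4.2. Since $\mathbb E\xi_l^n=n!/\alpha_l^n$, the multinomial theorem shows that the sum of (10) over all configurations is $Z(s)/\prod_j(s_j!\,\mu_j^{s_j})$. Restricting the sum to $n_k=0$ replaces $Z$ by $Z_k$. So Lemma 4.1 holds.

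Let $f$ be the density of $T$, and $f_k$ that of $\sum_{l\ne k}\pi_l\xi_l$. Let $\mathsf P$ and $\mathsf P_k$ be the distributions for $T$ obtained by multiplying $f$ and $f_k$ by $\prod_j(1+\mu_ju)^{s_j}$ and normalizing. Then (4) holds.

As a convolution of exponential densities, $f_k$ is log-concave. With $\beta=\alpha_k/\pi_k$, the ratio
$$\frac{f(u)}{f_k(u)}=\int_0^\infty\frac{f_k(u-z)}{f_k(u)}\,\beta e^{-\beta z}\,dz$$
is therefore non-decreasing in $u>0$. Thus the density of $\mathsf P_k$ with respect to $\mathsf P$ is non-increasing. The ratio $\mathsf P_k(T>u)/\mathsf P(T>u)$ is the average of that density over $\{T>u\}$, so it is non-increasing in $u$. It equals 1 at $u=0$.

This replaces Lemma 4.2. The proofs of Theorems 4.4, 4.5 and 5.2 use no other property of the model. ∎

## 7 Conclusion

We studied pooling games in which coalitions choose among servers of different speeds and skills. Under longest-idle routing, a copy of any server helps every class by at least the first-order effect of doubling that server's speed. This makes the multilinear interpolation of the blocking probabilities upward scalable. For players with a common class mix and non-increasing marginal resource costs, proportional cost sharing is therefore population monotonic. Under fastest-first routing, even identical players may have no stable allocation.

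Our counterexample uses very different speeds. We do not know how small the speed ratio can be, nor whether stability holds for optimally routed skill-based systems in which all servers are equally fast.

## References

Adan, I., Weiss, G. (2012). A loss system with skill-based servers under assign to longest idle server policy. *Probab. Engrg. Inform. Sci.* 26, 307–321.

Ahlswede, R., Daykin, D.E. (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43, 183–185.

Anily, S., Haviv, M. (2010). Cooperation in service systems. *Oper. Res.* 58, 660–673.

Baskett, F., Chandy, K.M., Muntz, R.R., Palacios, F.G. (1975). Open, closed, and mixed networks of queues with different classes of customers. *J. ACM* 22, 248–260.

Calinescu, G., Chekuri, C., Pál, M., Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 1740–1766.

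Derman, C., Lieberman, G.J., Ross, S.M. (1980). On the optimal assignment of servers and a repairman. *J. Appl. Probab.* 17, 577–581.

Gardner, K., Righter, R. (2020). Product forms for FCFS queueing models with arbitrary server-job compatibilities: an overview. arXiv:2006.05979.

George, D.K., Xia, C.H. (2011). Fleet-sizing and service availability for a vehicle rental system via closed queueing networks. *European J. Oper. Res.* 211, 198–207.

Haji, B. (2015). On the Adan–Weiss loss model having skill-based servers and longest idle assignment rule. *Probab. Engrg. Inform. Sci.* 29(2).

Jagerman, D.L. (1974). Some properties of the Erlang loss function. *Bell System Tech. J.* 53, 525–551.

Karlin, S., Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10, 467–498.

Karsten, F., Slikker, M., Borm, P. (2017). Cost allocation rules for elastic single-attribute situations. *Naval Res. Logist.* 64, 271–286.

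Karsten, F., Slikker, M., van Houtum, G.-J. (2011). Analysis of resource pooling games via a new extension of the Erlang loss function. Working paper, Eindhoven University of Technology.

Karsten, F., Slikker, M., van Houtum, G.-J. (2014). Domain extensions of the Erlang loss function: their scalability and its applications to cooperative games. *Probab. Engrg. Inform. Sci.* 28, 473–488.

Karsten, F., Slikker, M., van Houtum, G.-J. (2015). Resource pooling and cost allocation among independent service providers. *Oper. Res.* 63, 476–488.

Marshall, A.W., Olkin, I. (1967). A multivariate exponential distribution. *J. Amer. Statist. Assoc.* 62, 30–44.

Özen, U., Reiman, M.I., Wang, Q. (2011). On the core of cooperative queueing games. *Oper. Res. Lett.* 39, 385–389.

Smith, D.R., Whitt, W. (1981). Resource sharing for efficiency in traffic systems. *Bell System Tech. J.* 60, 39–55.

Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. *Games Econom. Behav.* 2, 378–394.

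Takács, L. (1962). *Introduction to the Theory of Queues.* Oxford University Press.
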